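# Maximin Guarantees for Offline Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline decentralized multi-agent reinforcement learning, each of $N$ agents learns from a dataset that omits the actions of its teammates. We ask what such data can guarantee. We consider finite-horizon tasks with a binary outcome, where all datasets come from one behavior policy under which the agents randomize independently, and nothing else is known about the environment. Let $v$ be the behavior success rate, and let $K$ be the total relative entropy by which conditioning on success changes the agents' action choices. If each agent imitates its own successful episodes, the team succeeds with probability at least $ve^K$. We prove converses that hold instance by instance, provided that conditioning on success changes each agent's action and observation likelihoods by bounded factors. A centralized controller holding all the datasets can guarantee only $O(1+\sqrt K)\,ve^K$, and the price of decentralization is $\Theta(\sqrt N)$. If the action factors are close to one and $(1+\sqrt K)ve^K$ is small, no independently executed policy can guarantee more than $(1+\epsilon)ve^K$, however it is trained. We also determine the order of the price when the state is known to be shared and every step can fail.

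## 1 Introduction

Offline reinforcement learning (RL) produces a policy from logged experience. In a cooperative task, the logs may belong to different parties, each of which records only its own actions. Jiang and Lu [1] introduced this setting as offline decentralized multi-agent RL (MARL). They observed that the dynamics seen in a dataset cease to be valid once the teammates change their policies, and that the datasets cannot be joined even when they are stored in one place. Their remedies are *value deviation*, which shifts transition probability toward valuable next states, and *transition normalization*, which makes the observed next states equally likely. They proved that the resulting operator contracts under a condition on the discount factor.

Contraction does not tell us how well the learned policies perform together. Optimism may also mistake a lucky transition for a good decision by a teammate. In general the data do not identify the optimal joint policy, so the natural target is the best performance that can be guaranteed over all environments consistent with the data. How large is that guarantee, and how much of it is lost when the agents cannot communicate? There are exponentially many joint actions, so one might expect an exponential loss.

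In this paper we answer these questions for partially observable tasks with a binary outcome and a common, independently randomized behavior policy. The learner is *success conditioning*: each agent applies the value deviation factor to its own action probabilities and samples from the result. A classical argument shows that the success rate rises from $v$ to at least $ve^K$, where $K$ is a sum of one locally computable term per agent.

Our contribution is the converse. Suppose that conditioning on success changes each agent's action and observation likelihoods by bounded factors. We construct an environment that produces exactly the same datasets and in which no policy exceeds $O(1+\sqrt K)\,ve^K$. Success conditioning therefore obtains a $\Omega(1/\sqrt N)$ fraction of the centralized guarantee, and we show that no decentralized learner improves this order. When each agent's action factor is close to one and $(1+\sqrt K)ve^K$ is small, we identify the leading constant for independent execution: the best guarantee is asymptotically $ve^K$. In that regime, pooling the datasets gives asymptotically no benefit. Beyond the two likelihood factors, these bounds do not depend on the horizon or on the numbers of states, observations and actions. To our knowledge, they are the first instance-wise optimality guarantees for this setting.

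## 2 Preliminaries

We consider a finite decentralized partially observable Markov decision process (Dec-POMDP) with $N\ge2$ agents and horizon $H$. An agent's local history is $h_t=(o_1,a_1,\dots,o_t)$, and its trajectory is $\tau=(h_H,a_H)$. After the last step, the team receives $R\in\{0,1\}$. Write $J_M(\pi')$ for the success probability of a joint policy $\pi'$ in the environment $M$.

A joint policy is **independent** if each agent acts on its local history using private randomness. A **centralized** policy may use all histories and correlate the actions. For a local policy we write $\pi_i'(\tau)=\prod_t\pi'_i(a_t|h_t)$.

All data are collected by one independent policy $\mu$, with success rate $v>0$. The dataset of agent $i$ consists of independent samples of $(\tau_i,R)$, and records in different datasets are not linked. Let $P_i$ be the law of $\tau_i$, and let $\nu_i$ be its law given $R=1$. Until Section 3.5, each agent knows its own laws exactly.

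Write $M'\sim M$ if $M'$ is a finite Dec-POMDP with the same horizon, actions and observations, in which $\mu$ gives every $(\tau_i,R)$ the same law as in $M$. The hidden state of $M'$ is unrestricted. A planner holding all the datasets can guarantee

$$V_{\rm ind}=\sup_{\pi'\text{ independent}}\ \inf_{M'\sim M}J_{M'}(\pi'),\qquad V_{\rm cen}=\sup_{\pi'\text{ centralized}}\ \inf_{M'\sim M}J_{M'}(\pi').$$

In a **decentralized learner**, each agent chooses its policy from its own laws. The learner is *seeded* if the agents also share a random seed that is independent of the environment. The **price of decentralization** of a class of instances is the smallest worst-case ratio, over decentralized learners, of $V_{\rm cen}$ to the learner's expected value.

The **quota game** illustrates the difficulty. It has one step and no observations. Each agent plays $0$ or $1$, uniformly under $\mu$. The team succeeds if exactly $k$ members of an unknown crew of $n$ agents play $1$. When $n/2<k<n$, every member finds action $1$ better in its dataset. Greedy members therefore all play $1$, and the team always fails.

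## 3 Guarantees for Offline Decentralized MARL

We first define the learner and its guarantee, and then compare it with centralized and independent execution. All proofs are in Appendix A.

### 3.1 Success Conditioning

Factor the two local laws into action terms and observation terms:

$$P_i(\tau)=\mu_i(\tau)\,p_i(\tau),\qquad \nu_i(\tau)=\pi_i(\tau)\,q_i(\tau).$$

Here $p_i$ and $q_i$ are products of conditional probabilities of observations given the local past. After a prefix of $P_i$-probability zero, choose the conditionals of $p_i$ arbitrarily. After a prefix of $\nu_i$-probability zero, let $\pi_i$ and $q_i$ use the conditionals of $\mu_i$ and $p_i$.

Let $V_i(h)=\Pr(R=1|h)$ and $Q_i(h,a)=\Pr(R=1|h,a)$ under $\mu$. Bayes' rule gives

$$q_i(o|h,a)=p_i(o|h,a)\frac{V_i(h,a,o)}{Q_i(h,a)},\qquad \pi_i(a|h)=\mu_i(a|h)\frac{Q_i(h,a)}{V_i(h)}.$$

The first formula is the value deviation of [1], evaluated at the behavior values. The second defines **success conditioning**, the independent policy $\pi=(\pi_1,\dots,\pi_N)$.

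Put $\ell_i(\tau)=\pi_i(\tau)/\mu_i(\tau)$ and $m_i(\tau)=\mu_i(\tau)q_i(\tau)$. Then $m_i$ is a probability law, $m_i\ll P_i$, and $\nu_i=\ell_im_i$. Define

$$K=\sum_i\mathbb E_{\nu_i}\log\ell_i,\qquad B=\max_i\max_{\nu_i(\tau)>0}|\log\ell_i(\tau)|,\qquad \Lambda=\max_i\max_{P_i(\tau)>0}\frac{m_i(\tau)}{P_i(\tau)}.$$

The information gain $K\ge0$ adds up over the team, whereas $B$ and $\Lambda$ concern one agent at a time. The number $B$ bounds the effect of conditioning on an agent's actions, and $\Lambda\geq1$ bounds its effect on an agent's observations. If each observation is determined by the local past, as in a matrix game, then $\Lambda=1$.

**Proposition 1.** *For every $M'\sim M$, we have $J_{M'}(\pi)\ge ve^K$.*

This is the usual expectation-maximization bound [8, 9, 10]. It implies $K\le\log(1/v)$. Also $K\le NB$.

### 3.2 Centralized Execution

**Theorem 1.** *There is a universal constant $c$ such that, with $\kappa=e^{37B}\big(1+c(B+\sqrt K)\big)$, every instance satisfies*

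$$ve^K\le V_{\rm ind}\le V_{\rm cen}\le\Lambda\kappa\,ve^K.$$

*If the right side is less than one, there is a single $M'\sim M$ in which every policy has value at most $\kappa\,ve^K$.*

For bounded $B$ and $\Lambda$, the theorem says that

$$K\le\log(V_{\rm cen}/v)\le K+\tfrac12\log(1+K)+O(1).$$

The gain $K$ may be linear in $N$, while all forms of communication together add only a logarithmic term to it.

The theorem also holds with $B$ replaced by $\max\{\log N,\ \max_i\log\max\ell_i\}$, so very small values of $\ell_i$ cost at most a polynomial factor in $N$.

The square root cannot be removed.

**Theorem 2.** *Let $k/n=(1+u)/2$ with $0<u\le1/3$, and let $N\ge2n$. The quota game has $\Lambda=1$, $B\le2u$, $nu^2/2\le K\le nu^2$, and*

$$V_{\rm cen}\ge\tfrac16\sqrt K\,ve^K.$$

*Every decentralized learner, seeded or not, has value at most $\sqrt{2\pi}\,ve^K$ for some crew.*

Fix a small rational $u$ and take $n$ close to $N/2$. Theorems 1 and 2 then give the following.

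**Corollary 1.** *Fix $B_0>0$ and $\Lambda_0\ge1$. On instances with $B\le B_0$ and $\Lambda\le\Lambda_0$, the price of decentralization is $\Theta(\sqrt N)$, with or without a seed. Success conditioning attains this order.*

### 3.3 Independent Execution

The planner in Theorem 2 correlates the actions of the agents. In [1], and in most applications, the learned policies are executed independently. For this case we obtain the leading constant.

**Theorem 3.** *For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$, such that if*

$$B\le\delta\qquad\text{and}\qquad\Lambda(1+\sqrt K)\,ve^K\le\delta,$$

*then $ve^K\le V_{\rm ind}\le(1+\epsilon)\,ve^K$.*

The statement is uniform in $N$, $H$ and $K$. Under its hypotheses, imitating one's own successes is within a factor $1+\epsilon$ of the best guarantee of any training procedure that outputs independent policies, including one that reads every dataset. Section 5 shows that neither hypothesis can be dropped.

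### 3.4 A Known Shared State

A planner who knows that all agents observe the same Markov state can exclude more environments. This raises the benchmark and changes the answer.

Consider a multi-agent MDP with one initial state, $H$ transitions, and at most $S$ states per layer besides an absorbing failure state $\bot$. Rewards $r(s)\ge0$ are arbitrary, with $r(\bot)=0$, and the value of a policy is its expected total reward. The behavior policy is independent and Markov and has full support. Now $M'\sim M$ means that $M'$ is an MDP with the same states and rewards, and the same law of $(a_i,s')$ given $s$ for all $i$ and $s$.

Assume that, in the true MDP, every joint action leads to $\bot$ with probability at least $\beta>0$. This condition is not imposed on $M'$.

For each possible transition $s\to s'\ne\bot$, let $\nu_i(\cdot|s,s')$ be the law of $a_i$ given that transition. Let $B$ bound $|\log(\nu_i(a_i|s,s')/\mu_i(a_i|s))|$ on the support of all these laws. The following seeded learner combines transition normalization with conditioning. At $s$, the seed selects a uniformly random possible successor $s'\ne\bot$, if there is one, and agent $i$ samples from $\nu_i(\cdot|s,s')$.

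**Theorem 4.** *In this model, let $\bar\kappa=e^{37B}\big(1+c(B+\sqrt{NB})\big)$.*

*(a) The seeded learner above has value at least $\big(\beta/(S^2\bar\kappa)\big)^H\,V_{\rm cen}$.*

*(b) For fixed $H$, $S$, $B\ge\log2$ and $\beta\le1/2$, the price of decentralization with a seed is $\Theta(N^{H/2})$.*

*(c) Without a seed, the price is at least $2^{\lfloor N/2\rfloor-1}$, already for $H=S=2$, $B=\log2$ and $\beta=1/2$.*

### 3.5 An Example Instantiation

We return to the model of Section 2. Suppose that agent $i$ has $n$ successful episodes and a finite policy class $\Pi_i$ containing $\pi_i$. It draws $j$ uniformly from $\{0,\dots,n\}$. It then draws a policy from $\Pi_i$, with probability proportional to the likelihood of the actions in its first $j$ successful episodes, and follows that policy. This is the progressive mixture estimator [19].

**Proposition 2.** *The expected success probability is at least $v\exp\big(K-\sum_i\log|\Pi_i|/(n+1)\big)$.*

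Thus $\sum_i\log|\Pi_i|/\epsilon$ successful episodes per agent lose only a factor $e^{-\epsilon}$. Each successful episode takes $1/v$ logged episodes on average.

## 4 Related Work

### 4.1 Decentralized MARL

Distributed Q-learning [2] and I2Q [3] reach the optimum in deterministic environments. Best possible Q-learning [4] covers stochastic environments, but needs data under all deterministic choices of the teammates. The survey [5] also describes policy-based methods that improve monotonically through penalized updates. Offline MARL methods such as [6] use logged joint actions. Liang and Liang [7] train teams of language models on teammate-averaged scores and note that coordinate-wise optima need not be jointly optimal. These works do not bound what an arbitrary learner could guarantee from local datasets.

### 4.2 Offline RL and Success Conditioning

Reward-weighted updates go back to Baum and Eagon [8] and Dayan and Hinton [9]. Kumar and Zilberstein [10] developed them for Dec-POMDPs. We claim neither the update nor Proposition 1 as new. Russo [11] showed that single-agent success conditioning solves a trust-region problem, and that it can be far more conservative than the data require. Theorem 3 identifies a multi-agent regime in which this degree of conservatism is optimal. Optimizing over all models consistent with the data is standard under unobserved confounding [12].

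### 4.3 Functions with Given Marginals

Bounded functions with prescribed marginals were studied by Kellerer [13], and Chow [14] showed that threshold functions are determined by their marginals. Superadditivity of relative entropy forces a density with marginals $\ell_i$ to reach $e^K$ somewhere. Our Lemma 4 is a converse, with exact and nonidentical marginals. Its square root is familiar from sharp large deviations [15]. The construction uses Blackwell's comparison of experiments [16] and the zero-bias transformation of Goldstein and Reinert [17].

## 5 Examples

The following values are calculated. No experiments were run.

### 5.1 Quota Game

| $(n,k)$ | Behavior | Greedy | Success conditioning | $V_{\rm cen}$ |
|---|---|---|---|---|
| $(30,20)$ | $0.028$ | $0$ | $0.153$ | $\ge0.25$ |
| $(300,200)$ | $2.0\times10^{-9}$ | $0$ | $0.049$ | $\ge0.25$ |

If every member plays $1$ with probability $y$, the value is exactly $ve^Ke^{-n\,\mathrm{kl}(k/n\|y)}$, where $\mathrm{kl}$ is binary relative entropy. Success conditioning chooses $y=k/n$. Any other fixed level of optimism loses a factor exponential in $n$.

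### 5.2 The Role of the Assumptions

**One influential agent.** Suppose that only one agent matters, and that one of its actions is very rare and succeeds $e^B$ times as often as the others. Then $K$ is close to zero while $V_{\rm ind}$ is close to $ve^B$. Theorem 3 therefore needs small $B$.

**Frequent success.** Suppose that $N$ is odd, behavior is uniform, and success means that a majority plays $1$. The data determine this game [14], so $V_{\rm ind}=1$. As $N\to\infty$, we have $B\to0$ and $ve^K\to e^{1/\pi}/2<1$. Theorem 3 therefore needs its second hypothesis.

**Unrelated behavior policies.** Suppose that agent 1 always logs action $0$, agent 2 always logs action $1$, and both always log success. If the datasets may come from different behavior policies, the game could reward either matching or differing actions. No learner can guarantee more than $1/2$, although every logged episode succeeded.

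## 6 Conclusion

For binary outcomes, a common independent behavior policy, and bounded $B$ and $\Lambda$, the quantity $ve^K$ determines what local datasets can guarantee up to a factor $O(1+\sqrt K)$. Under the hypotheses of Theorem 3, it is asymptotically the exact value for independent execution. We have not optimized the constants, which are large. Correlated behavior, and nonbinary rewards under partial observation, are not covered.

## References

[1] J. Jiang and Z. Lu. Offline decentralized multi-agent reinforcement learning. *ECAI*, 2023. arXiv:2108.01832.

[2] M. Lauer and M. Riedmiller. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. *ICML*, 2000.

[3] J. Jiang and Z. Lu. I2Q: A fully decentralized Q-learning algorithm. *NeurIPS*, 2022.

[4] J. Jiang and Z. Lu. Best possible Q-learning. arXiv:2302.01188.

[5] J. Jiang, K. Su and Z. Lu. Fully decentralized cooperative multi-agent reinforcement learning: A survey. arXiv:2401.04934.

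[6] Y. Yang et al. Believe what you see: Implicit constraint approach for offline multi-agent reinforcement learning. *NeurIPS*, 2021.

[7] Z. Liang and H. Liang. Learning from team preferences without seeing teammates: Marginal DPO for LLM teams. arXiv:2612.08988.

[8] L. E. Baum and J. A. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bull. AMS*, 1967.

[9] P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

[10] A. Kumar and S. Zilberstein. Anytime planning for decentralized POMDPs using expectation maximization. *UAI*, 2010.

[11] D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. *ICML*, 2026. arXiv:2601.18175.

[12] N. Kallus and A. Zhou. Confounding-robust policy improvement. *NeurIPS*, 2018.

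[13] H. G. Kellerer. Funktionen auf Produkträumen mit vorgegebenen Marginal-Funktionen. *Math. Ann.*, 1961.

[14] C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

[15] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.

[16] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[17] L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.

[18] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[19] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## Appendix A: Proofs

### A.1 Propositions 1 and 2

Fix $M'\sim M$, and let $\nu$ be the law of the joint trajectory under $\mu$ given $R=1$. Its marginals are the $\nu_i$. Under an independent policy $\pi'$, the probability of a joint trajectory followed by success is $\prod_i\pi'_i(\tau_i)$ times a factor that does not depend on the policy. By Jensen's inequality,

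$$J_{M'}(\pi')\ge v\,\mathbb E_\nu\prod_i\frac{\pi'_i(\tau_i)}{\mu_i(\tau_i)}\ge v\exp\Big(K-\sum_i\mathbb E_{\nu_i}\log\frac{\pi_i(\tau)}{\pi'_i(\tau)}\Big).\tag{1}$$

Taking $\pi'=\pi$ proves Proposition 1.

For Proposition 2, condition on the data and on the indices $j$. Then (1) holds with $\pi_i'(\tau)$ equal to the posterior mean of the action likelihood. Average over the data and over $j$. By telescoping, the $i$-th term in the sum becomes

$$\frac1{n+1}\,\mathbb E\log\frac{\prod_{t=1}^{n+1}\pi_i(\tau^t)}{|\Pi_i|^{-1}\sum_{\bar\pi\in\Pi_i}\prod_{t=1}^{n+1}\bar\pi(\tau^t)}\le\frac{\log|\Pi_i|}{n+1},$$

where the $\tau^t$ are independent samples from $\nu_i$. A second use of Jensen's inequality finishes the proof. ∎

### A.2 Constructing Equivalent Environments

Let $\mathcal X_i$ be the support of $m_i$, and put $m=\bigotimes_i m_i$. A function $g\ge0$ on $\prod_i\mathcal X_i$ **realizes** $(\ell_i)$ if $\mathbb E_m[g|x_i]=\ell_i(x_i)$ for every $i$ and $x_i$. We extend $g$ by zero to all other joint trajectories.

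**Lemma 1.** *Suppose that $g\le D$ realizes $(\ell_i)$ and that $\Lambda vD<1$. There is $M_g\sim M$ in which every policy has value at most $vD$. An independent policy $\pi'$ has value $v\,\mathbb E_\xi g$ in $M_g$, where $\xi=\bigotimes_i(\pi_i'q_i)$ does not depend on $g$.*

*Proof.* Put $\lambda=vD$. Since $\lambda\Lambda<1$, the measure $P_i'=(P_i-\lambda m_i)/(1-\lambda)$ is a probability law. Both $P_i$ and $m_i$ satisfy the linear equations $P(h,a)=P(h)\mu_i(a|h)$, so $P_i'$ does too.

The environment tosses a hidden coin and stores it with the joint history.

- With probability $\lambda$, it generates the agents' observations independently from the conditionals of the $q_i$. At the end it declares success with probability $g(\tau_1,\dots,\tau_N)/D$.
- Otherwise, it generates the observations independently from the conditionals of the $P_i'$, chosen arbitrarily where undefined, and declares failure.

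Under $\mu$, the law of $\tau_i$ is $\lambda m_i+(1-\lambda)P_i'=P_i$. Moreover,

$$\Pr(\tau_i,R=1)=\lambda m_i(\tau_i)\ell_i(\tau_i)/D=v\nu_i(\tau_i).$$

Hence $M_g\sim M$. Both value statements follow because only the first branch can succeed. ∎

It remains to construct suitable realizations. The next lemma allows us to overshoot the marginals and correct them afterwards.

**Lemma 2.** *For each $i$, let $\psi_i\ge0$ be a nondecreasing function of $\ell_i$ on $\{\ell_i>0\}$, with $\mathbb E_{\nu_i}\psi_i=1$. There is a product Markov kernel $T=\bigotimes_iT_i$ such that $Tg'$ realizes $(\ell_i)$ whenever $g'$ realizes $(\ell_i\psi_i)$.*

*Proof.* Fix $i$ and drop the index. Put $\ell'=\ell\psi$, with $\ell'=0$ where $\ell=0$, and put $\Delta(x)=m(x)|\ell'(x)-\ell(x)|$. The sums of $\Delta$ over $\{\ell'>\ell\}$ and over $\{\ell'<\ell\}$ have a common value $\bar\Delta$. If $\bar\Delta=0$, take $T_i$ to be the identity.

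Otherwise, for $x$ in the first set and $y$ in the second, monotonicity gives $\ell'(y)<\ell(y)<\ell(x)<\ell'(x)$. Define

$$F(x,y)=F(y,x)=\frac{\Delta(x)\Delta(y)}{\bar\Delta\,(\ell'(x)-\ell'(y))},$$

and let $F=0$ on all other pairs. The chain of inequalities gives $\sum_{x'}F(x,x')\le m(x)$ for every $x$. Let $T_i(x,x')=F(x,x')/m(x)$ off the diagonal, and put the remaining mass on the diagonal.

Symmetry of $F$ gives $mT_i=m$. For $x$ in the first set, $T_i\ell'(x)=\ell'(x)-\Delta(x)/m(x)=\ell(x)$. The second set is symmetric, and all other points are fixed. Since each $T_j$ preserves $m_j$, we obtain $\mathbb E_m[Tg'|x_i]=T_i\ell_i'(x_i)=\ell_i(x_i)$. ∎

Note that $\max Tg'\le\max g'$.

### A.3 Weights with Monotone Marginals

We use the following facts from [17]. If $W$ is bounded and centered, with variance $s^2>0$, its zero-bias transform $W^*$ has density

$$y\mapsto\mathbb E[W\mathbf 1\{W>y\}]/s^2.$$

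It takes values in the convex hull of the support of $W$, and $\mathbb E[WF(W)]=s^2\,\mathbb EF'(W^*)$ for absolutely continuous $F$. To transform a sum of independent centered variables, choose one summand with probability proportional to its variance and replace it by an independent copy of its transform.

If $B=0$, then $g=1$ is a realization and Lemmas 4 and 5 below are immediate. Otherwise, let $B>0$ be any bound on $|\log\ell_i|$ where $\ell_i>0$, and put $b=2B$. Under $\mathbb Q=\bigotimes_i\nu_i$, define

$$Y_i=\log\ell_i-\mathbb E_{\nu_i}\log\ell_i,\qquad X=\sum_{i=1}^NY_i.$$

Then $\prod_i\ell_i=e^{K+X}$, and each $Y_i$ ranges in an interval of length $b$ containing zero.

Let $Y_0$ be independent and uniform on $\{-16b,16b\}$. Put $Z=X+Y_0$, $Z_j=Z-Y_j$, $\sigma_j^2=\operatorname{Var}Y_j$ and $\sigma^2=\operatorname{Var}Z$.

Let $W$ be one of $Z,Z_1,\dots,Z_N$, with standard deviation $s$. Its summands are bounded by $16b\le s$. Expanding the fourth moment and then applying Hölder's inequality gives

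$$\mathbb EW^4\le4s^4,\qquad \mathbb EW_+=\tfrac12\mathbb E|W|\ge\frac{s^3}{2\sqrt{\mathbb EW^4}}\ge\frac s4.\tag{2}$$

We also use the elementary inequality

$$t-1+e^{-t}\ge t^2/(2+t_+).\tag{3}$$

Apply it to $t=\log\ell_i$ and use $\mathbb E_{\nu_i}[1/\ell_i]\le1$. This gives $\mathbb E_{\nu_i}\log^2\ell_i\le(2+B)\,\mathbb E_{\nu_i}\log\ell_i$, and hence

$$\sigma\le32B+\sqrt{(2+B)K}.\tag{4}$$

**Lemma 3.** *Let $\phi\ge0$ be bounded and measurable, with $\mathbb E\phi(Z^*)>0$. Suppose that*

$$\mathbb E[Z_i\,\phi(t+Z_i)]\ge0\quad\text{for all } i\ge1\text{ and }|t|\le b.\tag{5}$$

*There is a function $\rho\ge0$ on the support of $\mathbb Q$ such that $\mathbb E_{\mathbb Q}\rho=1$, each $\psi_i=\mathbb E_{\mathbb Q}[\rho|x_i]$ is a nondecreasing function of $\ell_i$, and*

$$\rho\le\frac{\sup_{|t|\le17b}\phi(X+t)}{\mathbb E\phi(Z^*)}.$$

*Condition (5) holds whenever $\phi$ vanishes on $(-\infty,b)$.*

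*Proof.* Omitting terms of zero variance, set

$$\rho(x)=\frac1{\mathbb E\phi(Z^*)}\sum_{j=0}^N\frac{\sigma_j^2}{\sigma^2}\,\mathbb E\big[\phi(Z_j+Y_j^*)\,\big|\,x\big].$$

The rule for sums gives $\mathbb E_{\mathbb Q}\rho=1$. The pointwise bound follows from $|Z_j+Y_j^*-X|\le17b$.

Condition on $x_i$ and write $t=Y_i(x_i)$. The term $j=i$ does not depend on $t$. By the rule for sums applied to $Z_i$, the other terms add up to a fixed positive multiple of

$$(\sigma^2-\sigma_i^2)\,\mathbb E\phi(t+Z_i^*)=\mathbb E[Z_i\,\Phi(t+Z_i)],$$

where $\Phi$ is an antiderivative of $\phi$. This is an absolutely continuous function of $t$, and its derivative is nonnegative almost everywhere on $[-b,b]$ by (5).

For the last claim, $\phi(t+Z_i)>0$ forces $Z_i\ge b-t\ge0$. ∎

Given such a $\rho$, put $g_0=\rho\prod_i\ell_i$ on the support of $\mathbb Q$, and $g_0=0$ elsewhere. Then $g_0$ realizes $(\ell_i\psi_i)$, so Lemma 2 applies to it.

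### A.4 Theorem 1

**Lemma 4.** *There is a realization $g$ of $(\ell_i)$ with $g\le e^{K+18b}(1+2056\,\sigma)$. In particular, by (4), $g\le\kappa e^K$ for a suitable universal $c$.*

*Proof.* By Lemma 2, it suffices to bound $g_0$ for some admissible $\phi$.

*Case $\sigma\ge1/16$.* Take $\phi(y)=e^{-y}\mathbf 1\{y\ge b\}$. For $y\ge0$, the density of $Z^*$ is at least $(\mathbb EZ_+-y)/\sigma^2$. By (2), $\mathbb EZ_+-b\ge w:=\sigma/8$. Using (3),

$$\mathbb E\phi(Z^*)\ge\frac{e^{-b}}{\sigma^2}\int_0^we^{-t}(w-t)\,dt=\frac{e^{-b}(w-1+e^{-w})}{\sigma^2}\ge\frac{e^{-b}}{128+8\sigma}.$$

Lemma 3 gives $g_0\le e^{K+18b}(128+8\sigma)\le2056\,\sigma\, e^{K+18b}$.

*Case $\sigma<1/16$.* Here $b\le1/256$. Take

$$\phi(y)=\min(1,e^{-y})+17\sigma e^{-y}\mathbf 1\{y\ge b\}.$$

To check (5), let $s$ be the standard deviation of $Z_i$, so that $16b\le s\le\sigma$. The first term of $\phi$ is $1$-Lipschitz, so it contributes at least $-s^2$. Since $ze^{-z}\ge z-z^2$ for $z\geq0$, the second contributes at least

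$$17\sigma e^{-b}\big(\mathbb E(Z_i)_+-2b-s^2\big)\ge17\sigma e^{-b}s/16\ge s^2.$$

So (5) holds. By (2) and Cauchy–Schwarz, $\mathbb E|Z^*|=\mathbb E|Z|^3/(2\sigma^2)\le\sigma$, which gives $\mathbb E\phi(Z^*)\ge1-\sigma$. Finally, $\phi(y)\le(1+17\sigma)e^{-y}$, so

$$g_0\le e^{K+17b}\,\frac{1+17\sigma}{1-\sigma}\le e^{K+17b}(1+20\sigma).\qquad∎$$

*Proof of Theorem 1.* The lower bound is Proposition 1. If $\Lambda\kappa ve^K\ge1$, the upper bound is trivial. Otherwise, apply Lemma 1 to the realization of Lemma 4, with $D=\kappa e^K$. ∎

For the one-sided variant, suppose only that $\ell_i\le e^B$ and $e^B\ge N$. Let $Y_i$ be the centered version of $\max(\log\ell_i,-B)$. This is still a nondecreasing function of $\ell_i$, and (4) still holds. Truncation raises each mean by at most $\max_{0<z\le e^{-B}}z\log(e^{-B}/z)=e^{-B-1}$. Therefore $\prod_i\ell_i\le e^{K+X+1/e}$. The proof is otherwise unchanged, and $c$ absorbs the extra factor because $B\ge\log2$.

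### A.5 Theorem 2

Put $p=k/n$, and write $\operatorname{Bin}(j;n,y)=\binom njy^j(1-y)^{n-j}$. Crew members have $\ell_i(1)=1+u$ and $\ell_i(0)=1-u$, while all other agents have $\ell_i=1$. This gives the stated bounds on $B$ and on $K=n\,\mathrm{kl}(p\|1/2)$. It also gives $ve^K=\operatorname{Bin}(k;n,p)$.

For $0<y<1$ we use the bounds

$$\operatorname{Bin}(j;n,y)\le\sqrt{\frac{\pi}{8ny(1-y)}},\qquad\operatorname{Bin}(ny;n,y)\ge\frac1{\sqrt{8ny(1-y)}}\quad(ny\in\mathbb Z).\tag{6}$$

The first follows by Fourier inversion, since the characteristic function has modulus at most $\exp(-2ny(1-y)t^2/\pi^2)$ on $[-\pi,\pi]$. The second is Lemma 17.5.1 of [18].

*The planner.* The pooled data reveal the crew. Let $\Sigma$ be the number of members playing $1$. The success probability $f$ of any equivalent game satisfies $\mathbb E_\mu f=v$ and $\mathbb E_\mu[f\Sigma]=vk$.

Put $z=(n-k)/k\in[1/2,1)$ and $d=\lceil1/(1-z)\rceil$. Draw the joint action with probability proportional to $(\Sigma-k+d)_+$. Since $f\ge0$, the value is at least $vd/\mathbb E_\mu(\Sigma-k+d)_+$.

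Comparing successive binomial coefficients gives $\binom n{k+j}\le z^j\binom nk$ for every integer $j$. The denominator is therefore at most

$$v\sum_{t\ge0}tz^{t-d}=\frac{vz^{1-d}}{(1-z)^2}.$$

Since $z^{1/(1-z)}\ge1/4$, we obtain

$$V_{\rm cen}\ge d(1-z)^2z^{d-1}\ge(1-z)/4\ge u/4.$$

For $u=1/3$, the first bound equals $1/4$. By (6), $ve^K\le4/(3\sqrt n)$. Hence $V_{\rm cen}/(ve^K)\ge3u\sqrt n/16\ge\sqrt K/6$.

*Decentralized learners.* An agent's laws depend on the crew only through its own membership. Condition on the seed and on all private randomness. Each agent then has a fixed action that it plays if it is a member. Let $yN$ of these actions equal $1$.

If $y\in\{0,1\}$, the team fails. Otherwise, for a uniformly random crew, it succeeds with the hypergeometric probability

$$\operatorname{Bin}(k;n,y)\,\frac{\operatorname{Bin}(yN-k;N-n,y)}{\operatorname{Bin}(yN;N,y)}\le\operatorname{Bin}(k;n,p)\sqrt{\frac{\pi N}{N-n}}\le\sqrt{2\pi}\,ve^K.$$

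Averaging over the randomness shows that some crew satisfies the same bound. ∎

### A.6 Theorem 3

**Lemma 5.** *For every $\epsilon>0$ there are $\delta_0>0$ and $C<\infty$ with the following property. If $B\le\delta_0$, then for every product sub-probability measure $\xi$ on $\prod_i\mathcal X_i$ there is a realization $g$ with*

$$g\le C(1+\sqrt K)e^K,\qquad\mathbb E_\xi g\le(1+\epsilon)e^K.$$

The realization concentrates success on a thin slab near $X=0$. A product measure can hit this slab unusually often only if it gives $X$ a small variance. Such a measure is almost singular to $\mathbb Q$, so we can remove its typical set and repair the marginals.

*Proof.* Fix $\epsilon\le1/10$. Below, $O(\cdot)$ hides universal constants. The symbol $o(1)$ denotes a quantity tending to zero as $b\to0$ with $\epsilon$ fixed, uniformly in everything else. It suffices to prove the second bound with $1+O(\epsilon)+o(1)$ in place of $1+\epsilon$.

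If $\sigma\le\epsilon$, Lemma 4 gives both bounds. Assume from now on that $\sigma>\epsilon$.

**Step 1: the slab.** Apply Lemma 3 with $\phi=\mathbf 1_{[b,b+\epsilon^2]}$. The summands of $Z$ are bounded by $16b=o(1)\,\sigma$. The central limit theorem and uniform integrability give $\mathbb EZ_+=(1+o(1))\sigma/\sqrt{2\pi}$. Therefore

$$\mathbb E\phi(Z^*)\ge\frac{\epsilon^2(\mathbb EZ_+-b-\epsilon^2)}{\sigma^2}\ge\big(1-\sqrt{2\pi}\,\epsilon-o(1)\big)\frac{\epsilon^2}{\sigma\sqrt{2\pi}}.$$

With $I=[-16b,\ \epsilon^2+18b]$, it follows that

$$\rho\le\Gamma,\qquad g_0\le\Gamma e^K\mathbf 1\{X\in I\},\qquad\text{where }\ \Gamma=(1+O(\epsilon)+o(1))\frac{\sigma\sqrt{2\pi}}{\epsilon^2}.\tag{7}$$

Put $\gamma=\epsilon/(1+\sigma)$. Let $T$ be the kernel of Lemma 2 for the functions $(\psi_i+\gamma)/(1+\gamma)$. The measure $\xi T$ is a product. Let $\zeta$ be its normalized restriction to the support of $\mathbb Q$, or let $\zeta=\mathbb Q$ if that restriction is zero. Then $\zeta$ is a product probability measure, and $\xi T\le\zeta$ on the support of $\mathbb Q$.

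**Step 2: an exceptional set.** Put $\theta=\exp(-\epsilon^2\sigma^2/(5b^2))$. Since $\sigma>\epsilon$, we have $(1+\sigma)^j\theta=o(1)$ for each fixed $j$. We claim that there is a subset $\mathcal E$ of the support of $\mathbb Q$ such that

$$\mathbb Q(\mathcal E|x_i)\le\theta\ \text{ for all }i,x_i,\qquad\mathbb E_\zeta[g_0\mathbf 1_{\mathcal E^c}]\le(1+O(\epsilon)+o(1))e^K.\tag{8}$$

Let $s^2=\operatorname{Var}_\zeta X$. If $s^2\ge(1-4\epsilon)\sigma^2$, take $\mathcal E=\emptyset$. Under $\zeta$, the centered summands of $X$ are independent and bounded by $b$. The Berry–Esseen theorem bounds the Kolmogorov distance from the matching normal law by $O(b/s)$. Thus

$$\zeta(X\in I)\le\frac{\epsilon^2+O(b)}{s\sqrt{2\pi}},$$

and (7) gives (8).

If $s^2<(1-4\epsilon)\sigma^2$, define

$$U=\sum_{i=1}^N(Y_i-\mathbb E_\zeta Y_i)^2,\qquad\mathcal E=\{U\le(1-2\epsilon)\sigma^2\}.$$

The summands lie in $[0,b^2]$ and are independent under both measures. Under $\zeta$, the mean of $U$ is $s^2$. Under $\mathbb Q$, the sum with any one term omitted has mean at least $\sigma^2-257b^2$, which exceeds $(1-\epsilon)\sigma^2$ for small $b$.

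The multiplicative Chernoff bounds with relative deviation $\epsilon$ now give $\zeta(\mathcal E^c)\le\theta$ and $\mathbb Q(\mathcal E|x_i)\le\theta$. Since $\Gamma\theta=o(1)$, (8) holds again.

**Step 3: repairing the marginals.** Define

$$\eta_i=\mathbb E_{\mathbb Q}[\rho\mathbf 1_{\mathcal E}|x_i],\qquad\eta=\mathbb E_{\mathbb Q}[\rho\mathbf 1_{\mathcal E}],\qquad d_i=\frac{\eta_i-\eta}{\gamma+\eta}.$$

Each $d_i$ is centered under $\nu_i$, and $|d_i|\le\Gamma\theta/\gamma=o(1)$. Also $\eta\le\Gamma\theta\le\gamma$ for small $b$. The functions $\eta_i-\eta$ are projections of $\rho\mathbf 1_{\mathcal E}$ onto orthogonal subspaces of $L^2(\mathbb Q)$. Bessel's inequality gives

$$A:=\sum_i\mathbb E_{\nu_i}d_i^2\le\Gamma^2\theta/\gamma^2,\qquad\text{so that}\quad(1+\sigma)^2A=o(1).$$

Let $\tilde\ell_i=\ell_i(1+d_i)$, and mark the parameters of this family with tildes. We may take $\tilde B=o(1)$. By $\log(1+d)\le d$ and Cauchy–Schwarz,

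$$\tilde K\le K+\sum_i\mathbb E_{\nu_i}[d_iY_i]+A\le K+\sigma\sqrt A+A=K+o(1).$$

Similarly, for small $b$,

$$\tilde\sigma^2\le o(1)+\sum_i\mathbb E_{\nu_i}\big[(1+d_i)(Y_i+\log(1+d_i))^2\big]=O(\sigma^2).$$

Lemma 4 therefore provides a realization $\tilde g\le O(1+\sigma)e^K$ of $(\tilde\ell_i)$. By the choice of $\gamma$, we have $(\gamma+\eta)\tilde g\le O(\epsilon)e^K$. Set

$$g'=\frac{g_0\mathbf 1_{\mathcal E^c}+(\gamma+\eta)\tilde g}{1+\gamma}.$$

Its $i$-th marginal is

$$\frac{\ell_i\big[(\psi_i-\eta_i)+(\gamma+\eta_i)\big]}{1+\gamma}=\frac{\ell_i(\psi_i+\gamma)}{1+\gamma}.$$

Hence $g=Tg'$ realizes $(\ell_i)$. By (8),

$$\mathbb E_\xi g=\mathbb E_{\xi T}\,g'\le(1+O(\epsilon)+o(1))e^K.$$

Finally, $g\le(\Gamma+O(\epsilon))e^K$, which is at most $C(1+\sqrt K)e^K$ by (4). ∎

*Proof of Theorem 3.* Take $\delta=\min\{\delta_0,1/(2C)\}$. Given an independent policy $\pi'$, apply Lemma 5 to the restriction of $\bigotimes_i(\pi_i'q_i)$ to $\prod_i\mathcal X_i$. With $D=C(1+\sqrt K)e^K$, we have $\Lambda vD\le1/2$. Lemma 1 gives an equivalent environment in which $\pi'$ has value $v\,\mathbb E_\xi g\le(1+\epsilon)ve^K$. Proposition 1 gives the lower bound. ∎

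### A.7 Theorem 4

**(a)** Regard each possible transition $s\to s'\ne\bot$ as the success event of a one-step game. Let $P_\mu(s'|s)$ be its behavior probability and $K(s,s')\le NB$ its information gain. Put

$$w(s,s')=P_\mu(s'|s)\,e^{K(s,s')}.$$

By Proposition 1, the seeded learner makes this transition with probability at least $w(s,s')/S$.

Lemma 4 gives a nonnegative function of the joint action that is bounded by $\bar\kappa w(s,s')$ and has the same marginals as $P(s'|s,\cdot)$. If $\bar\kappa w(s,s')\le\beta/S$, replace $P(s'|s,\cdot)$ by this function. Otherwise, keep the original.

At every joint action, the retained probabilities sum to at most $1-\beta$, and the replacements sum to at most $\beta$. Assign the remainder to $\bot$. Its marginals are correct by subtraction, so the new MDP is equivalent to $M$.

In the new MDP, each transition $s\to s'\ne\bot$ has probability at most $S\bar\kappa w(s,s')/\beta$ under every joint action. For a retained transition, this holds because the bound exceeds one. So each transition is at most $S^2\bar\kappa/\beta$ times as likely, under any policy, as it is under the seeded learner in $M$. The expected total reward is a nonnegative combination of the probabilities of paths that avoid $\bot$ and have at most $H$ transitions. This proves (a).

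**(b)** The upper bound follows from (a). For the lower bound, form $H$ disjoint groups of $\lfloor N/H\rfloor$ agents. At step $t$, group $t$ plays a quota game with $u=1/3$ and a crew of size $\Theta(N/H)$ that is at most half the group. Meeting the quota advances the state with probability $1/2$, and every other outcome leads to $\bot$. The last state pays $1$.

By Section A.5, $V_{\rm cen}\ge8^{-H}$. Now draw the crews independently and uniformly, and condition on the seed and all private randomness. Each agent's action at its group's step then depends only on its own membership. The events of meeting the $H$ quotas are therefore independent. By Section A.5, each has probability $O(\sqrt{H/N})$. This proves (b).

**(c)** Use two groups of $n=\lfloor N/2\rfloor$ agents, with binary actions and uniform behavior. At the first step, if group 1 unanimously plays $y\in\{0,1\}$, the state moves to $s_y$ with probability $1/2$.

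For $j\in\{0,1\}$, define $M_j$ as follows. From $s_j$, the goal is reached with probability $1/2$ if all of group 2 play $1$. From $s_{1-j}$, it is reached with probability $2^{-n-1}$ regardless of the actions. All other transitions lead to $\bot$, and only the goal pays $1$.

Both transitions on the path through $s_j$ have $w=1/2$, so Proposition 1 gives $V_{\rm cen}\ge1/4$. Group 1 has the same data in $M_0$ and $M_1$. Without a seed its first actions are independent, so

$$\Pr(\text{all play }0)\,\Pr(\text{all play }1)\le4^{-n}.$$

For some $j$, it therefore plays $j$ unanimously with probability at most $2^{-n}$. The learner's value in $M_j$ is then at most $2^{-n-2}+2^{-n-2}=2^{-n-1}$, and the ratio is at least $2^{n-1}$. ∎
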